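# On Zero Duality Gap under Finite-Dimensional Changes of a Conic Program

Claude

*Autonomous unpublished manuscript*

Zălinescu proved that, in finite-dimensional spaces, a feasible linear conic problem and its topological dual have the same value under conditions of no-arbitrage type, and that this can fail in a Hilbert space. For a closed convex cone $K$ and a closed subspace $L$ of a separable Banach space, we determine exactly when his result holds for every closed subspace that differs from $L$ in finitely many dimensions. If the space is also reflexive, this happens if and only if $K+L$ or $K^\circ+L^\perp$ has nonempty interior in its closed linear hull; otherwise a gap appears after adding at most one direction to $L$ and removing at most two. Our sufficient conditions are valid in every Banach space, and one of them allows cones that are not closed.

*Key words:* conic programming; duality gap; constraint qualification; James theorem; hedging prices

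*MSC2020 subject classification:* Primary: 90C46, 90C48; secondary: 46B10, 90C05

---

**1. Introduction.** Clark [5] proposed to obtain zero duality gap in linear conic programming from the no-arbitrage axioms of mathematical finance. Zălinescu [16] showed that a further condition, dual to no arbitrage, is needed. He proved the corrected theorem for arbitrary convex cones in finite-dimensional spaces [16, Proposition 2.3], and a companion result for closed cones and finite-dimensional subspaces [16, Proposition 2.2]. His Example 2.3 shows that all these conditions together may fail to close the gap in a Hilbert space.

In this paper we find what must replace finite dimensionality. The dimension hypotheses of [16] are unaffected when finitely many assets enter or leave the market, and we ask for the weakest hypothesis with the same feature. In §2 we give an interiority condition and a compactness condition under which the two results of [16] extend to Banach spaces. The main result, Theorem 3.1, concerns closed cones in separable Banach spaces. It says that each condition is necessary for the corresponding result to survive all finite-dimensional changes of the subspace. Moreover, one of the two remains necessary when no arbitrage and its dual are assumed *together*. In §4 we treat reflexive spaces and finite gaps.

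Throughout, $X$ is a real Banach space, $Y:=X^*$, $K\subset X$ is a convex cone containing $0$, and $L\subset X$ is a closed linear subspace. The closed unit balls are $B_X$ and $B_Y$. For $C\subset X$, the sets $C^\circ$ and $C^\perp$ consist of those $y\in Y$ that are nonnegative, respectively null, on $C$. For $C\subset Y$ they are the analogous subsets of $X$. We write $\operatorname{ri}C$ for the norm interior of $C$ in $\overline{\operatorname{span}}\,C$.

A sequence converges (weakly) *modulo* a closed subspace $M$ if its image in $X/M$ does. Two closed subspaces are *commensurable* if their intersection has finite codimension in both. This is an equivalence relation.

For data $\bar x\in X$ and $\bar y\in Y$, the problems of [16] are
$$\alpha:=\sup\{\langle\bar x,y\rangle\mid y\in K^\circ\cap(\bar y+L^\perp)\},\qquad \beta:=\inf\{\langle x,\bar y\rangle\mid x\in L,\ x-\bar x\in K\}.$$
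One always has $\alpha\le\beta$. It is convenient to translate the variables. For $a\in X$ and $f\in Y$ set $S(a):=K\cap(a+L)$ and
$$p(a,f):=\inf\{\langle x,f\rangle\mid x\in S(a)\},\qquad d(a,f):=\sup\{\langle a,\eta\rangle\mid \eta\in L^\perp,\ f-\eta\in K^\circ\}.$$
We call these problems $P(a,f)$ and $D(a,f)$; "solution" means optimal solution. Then
$$\alpha=d(-\bar x,\bar y)+\langle\bar x,\bar y\rangle,\qquad \beta=p(-\bar x,\bar y)+\langle\bar x,\bar y\rangle. \tag{1}$$
Directly from the definitions,
$$\bar y=0,\quad -\bar x\in\operatorname{cl}(K+L)\setminus(K+L)\quad\Longrightarrow\quad \alpha=0,\quad\beta=\infty. \tag{2}$$

**2. Duality results.** We keep the labels of [16] for the following conditions.

**Condition A.1′.** $K^\circ\cap(\bar y+L^\perp)\ne\varnothing$.

**Condition A.2′.** $K\cap L\neq\{0\}$.

**Condition A.3′.** If $x\in K\cap L$ and $\langle x,\bar y\rangle=0$, then $x\in-K$.

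**Condition A.3.** If $x\in K\cap L$ and $\langle x,\bar y\rangle=0$, then $x=0$.

**Condition B.3′.** If $y\in K^\circ\cap L^\perp$ and $\langle\bar x,y\rangle=0$, then $y\in-K^\circ$.

These conditions and the values $\alpha,\beta$ depend on $\bar y$ only through $\bar y|_L$. Under Condition A.1′ we may therefore take $\bar y\in K^\circ$.

Proposition 2.3 of [16] gives $\alpha=\beta$ when $\dim X<\infty$ and Conditions A.1′, A.2′, A.3, and B.3′ hold; the appendix of [16] removes A.2′ and A.3. Proposition 2.2 of [16] gives $\alpha=\beta$ when $\dim L<\infty$, $K$ is closed, and Conditions A.1′ and A.3′ hold. We replace the dimension hypotheses by the following conditions on the pair $(K,L)$.

**Condition C.1.** There exist a subspace $L_1\supset L$ with $\dim L_1/L<\infty$ and $c>0$ such that every $x\in\overline{\operatorname{span}}(K+L_1)$ can be written as $x=k+l$ with $k\in K$, $l\in L_1$, and $\|k\|\le c\|x\|$.

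**Condition C.2.** There exists a closed subspace $L_0\subset L$ with $\dim L/L_0<\infty$ such that $N_0:=K\cap L_0$ is a linear subspace and every sequence in $K$ that converges modulo $L_0$ has a subsequence that converges weakly modulo $N_0$.

Condition C.2 is considered only for closed $K$. Condition C.1 holds if $\dim X/L<\infty$ (take $L_1=X$), and Condition C.2 holds if $\dim L<\infty$ (take $L_0=\{0\}$).

**Lemma 2.1.** (a) *Each of Conditions* C.1 *and* C.2 *passes from $L$ to every subspace commensurable with $L$.*

(b) *Let $K$ be closed. If $K+L_1$ is a closed linear subspace for some subspace $L_1\supset L$ with $\dim L_1/L<\infty$, then Condition* C.1 *holds. In particular, it holds if $\operatorname{ri}(K+L)\ne\varnothing$.*

*Proof.* (a) Let $L'$ be commensurable with $L$. For Condition C.1, put $M:=\overline{\operatorname{span}}(K+L_1)$ and $L_1':=L_1+L'$. Then $\overline{\operatorname{span}}(K+L_1')=M\oplus E$ for a finite-dimensional $E\subset L_1'$. The projection onto $M$ is bounded, so $L_1'$ has the required property.

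For Condition C.2, put $L_0':=L_0\cap L'$. Then $N_0':=K\cap L_0'=N_0\cap L_0'$ is a linear subspace. The subspace $N_0+L_0'$ is closed because it lies between $L_0'$ and $L_0$. Hence the natural map $X/N_0'\to X/N_0\times X/L_0'$ is injective with closed range, and so is an isomorphic embedding. A sequence in $K$ converging modulo $L_0'$ has a subsequence converging weakly in both factors, hence weakly modulo $N_0'$.

(b) The Robinson–Ursescu theorem (see [15, §1.3]) says that a surjective multifunction $R$ between Banach spaces, with closed convex graph and $0\in R(0)$, maps the unit ball onto a neighborhood of $0$. Apply it to $R\colon X\rightrightarrows K+L_1$, where $R(k):=k+L_1$ for $k\in K$ and $R(k):=\varnothing$ otherwise. Condition C.1 follows by homogeneity. Finally, if $a\in\operatorname{ri}(K+L)$, then $K+L+\mathbb Ra=\overline{\operatorname{span}}(K+L)$. ☐

**Proposition 2.1.** *Assume that Condition* C.1 *holds, the cone $K$ being not necessarily closed. Then $\operatorname{ri}(K+L)\neq\varnothing$. If Conditions* A.1′ *and* B.3′ *also hold, then $\alpha=\beta$, and the supremum $\alpha$ is attained if it is finite.*

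*Proof.* Take $\bar y\in K^\circ$; for the first assertion $\bar y=0$ will do. The function $h:=p(\cdot,\bar y)$ is nonnegative and sublinear, with domain $C:=K+L$. It satisfies $h(k+l)\le\langle k,\bar y\rangle$ for $k\in K$ and $l\in L$.

Let $V:=\operatorname{span}C$, and write $L_1=L\oplus E_1\oplus E_2$ with $E_1\subset V$ and $E_2\cap V=\{0\}$. The projections in this direct sum are bounded. So there is $c'$ such that each $x\in M:=\overline{\operatorname{span}}(K+L_1)$ has a representation
$$x=k+l+e_1+e_2,\qquad k\in K,\ l\in L,\ e_i\in E_i,\qquad \|k\|,\|e_1\|,\|e_2\|\le c'\|x\|.$$
Thus $M=V\oplus E_2$ and the projection $x\mapsto e_2$ is bounded. Hence $V$ is closed, and $e_2=0$ for $x\in V$.

Choose a basis $(b_i-b_i')_{i\le m}$ of $E_1$ with $b_i,b_i'\in C$, and put $b:=\sum_i(b_i+b_i')$. For small $x\in V$ we have $e_1=\sum_is_i(b_i-b_i')$ with $|s_i|\le1$, whence
$$h(b+x)\le c'\|x\|\|\bar y\|+2\sum_i\big(h(b_i)+h(b_i')\big).$$
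It follows that $b\in\operatorname{ri}C$ and that $h|_V$ is continuous on $\operatorname{ri}C$.

Put $a:=-\bar x$. If $a\notin\operatorname{cl}C$, there is $v\in K^\circ\cap L^\perp$ with $\langle\bar x,v\rangle>0$. The points $\bar y+tv$, $t\ge0$, then give $\alpha=\infty=\beta$.

If $a\in\operatorname{cl}C\setminus\operatorname{ri}C$, separation gives $v\in K^\circ\cap L^\perp$, not null on $V$, with $\langle a,v\rangle=0$. By Condition B.3′, $v$ vanishes on $K$, hence on $V$, a contradiction.

In the remaining case $a\in\operatorname{ri}C$, so there is $\eta\in Y$ with $\eta\le h$ on $V$ and $\langle a,\eta\rangle=h(a)$. Then $\eta\in L^\perp$ and $\bar y-\eta\in K^\circ$. The conclusion follows from (1). ☐

**Proposition 2.2.** *Assume that $K$ is closed and Conditions* C.2, A.1′, *and* A.3′ *hold. Then $\alpha=\beta$, and the infimum $\beta$ is attained if it is finite.*

*Proof.* Take $\bar y\in K^\circ$. Put $N:=L\cap K\cap(-K)$ and $G:=L_0+N$. Then $N_0\subset N$, $\bar y\in N^\perp$, and $G=L_0\oplus E$ for a finite-dimensional $E\subset N$.

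We claim that a sequence $(u_n)\subset K$ converging modulo $G$ has a subsequence converging weakly modulo $N$ to a point of $K$. Indeed, there are $e_n\in E$ such that $(u_n-e_n)\subset K$ converges modulo $L_0$. The claim follows from Condition C.2, because the image of $K$ in $X/N$ is closed and convex.

We may assume that $\alpha$ is finite. By [16, Proposition 2.1], $(\alpha,-\bar x)$ lies in the closure of the convex set $(\mathbb R_+\times K)+\{(\langle x,\bar y\rangle,-x)\mid x\in L\}$. With $a:=-\bar x$, this gives $(k_n)\subset K$ such that
$$k_n\to a\ \text{ modulo }L,\qquad \limsup\langle k_n,\bar y\rangle\le d(a,\bar y).$$

Suppose that $t_n:=\operatorname{dist}(k_n,G)\to\infty$. Then $k_n/t_n\to0$ modulo $L$. Since $\dim L/G<\infty$, a subsequence of $(k_n/t_n)$ converges modulo $G$. The claim gives $u\in K\cap L$ with $\operatorname{dist}(u,G)=1$ and $\langle u,\bar y\rangle=0$. Condition A.3′ implies $u\in N\subset G$, a contradiction.

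Hence a subsequence of $(k_n)$ is bounded modulo $G$, and a further one converges modulo $G$. The claim now gives $k\in S(a)$ with $\langle k,\bar y\rangle\le d(a,\bar y)$, and (1) completes the proof. ☐

Proposition 2.1 contains [16, Proposition 2.3], and Proposition 2.2 contains the Banach space case of [16, Proposition 2.2]. Their mechanisms are known. The first is continuity of the value function under an interiority condition, as in Attouch and Brezis [1], Shapiro [14], and Zălinescu [17, Proposition 2]. The second is the recession argument of Dieudonné [6]. We have stated the hypotheses in the form that will turn out to be necessary. They do not require $L$ to have finite dimension or codimension.

**Example 2.1.** Let $X=\ell_2\times\ell_2$, let $L$ be the diagonal, and let $K$ consist of $0$ and the vectors whose coordinates are all positive. This cone is not closed and has empty interior. Fix $e\in\ell_2$ with positive coordinates. For $x=(u,w)$ put $m:=|u|+|w|+\|x\|e$. The identity $x=(u+m,w+m)-(m,m)$ gives Condition C.1 with $L_1=L$.

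**Example 2.2.** Let $K$ be the positive cone of $X=L^2(\mathbb P)$, and let $L$ be the closed span of a sequence of independent standard Gaussian variables. For $x\in K$ and $l\in L$ we have $\|l\|=\sqrt{2\pi}\,\mathbb E\,l^-\le\sqrt{2\pi}\,\|x-l\|$. Hence $\|x\|\le(1+\sqrt{2\pi})\operatorname{dist}(x,L)$ on $K$, and Condition C.2 holds with $L_0=L$.

**3. On the necessity of Conditions C.1 and C.2.** In this section $K$ is closed and, except in Example 3.2, $X$ is separable. We set $\Lambda:=K\cap(-K)$. We call a closed subspace *regular* if, with this subspace in the role of $L$, one has $\alpha=\beta$ for all data satisfying Conditions A.1′, A.3′, and B.3′.

To produce a subspace $L'$ that is not regular, we make $K\cap L'$ and $K^\circ\cap L'^\perp$ small at the same time. The difficulty is that shrinking $L'$ reduces the first cone and enlarges the second. We resolve it by homogenizing, at the optimal value, a pair of problems whose solutions are essentially unique.

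**Lemma 3.1.** *Assume that Condition* C.1 *fails, that $K\cap L$ is a linear subspace, and that*
$$K^\circ\cap L^\perp=(K^\perp\cap L^\perp)+\mathbb R_+v_0\quad\text{for some }v_0\in Y. \tag{3}$$
*Then $L$ is not regular.*

*Proof.* Put $M:=\overline{\operatorname{span}}(K+L)$. By the bipolar theorem, $C:=\operatorname{cl}(K+L)$ equals $\{x\in M\mid\langle x,v_0\rangle\ge0\}$, so $\operatorname{ri}C\neq\varnothing$. By Lemma 2.1(b), $\operatorname{ri}(K+L)=\varnothing$. Hence there is $a\in(\operatorname{ri}C)\setminus(K+L)$.

Take $\bar x:=-a$ and $\bar y:=0$. Conditions A.1′ and A.3′ clearly hold. An element of $C^\circ$ that vanishes at $a$ vanishes on $M$, which gives Condition B.3′. By (2), $\alpha<\beta$. ☐

Call $k\in K$ *quasi-interior* if $v\in K^\circ$ and $\langle k,v\rangle=0$ imply $v\in K^\perp$. Call $y\in K^\circ$ *quasi-interior* if $x\in K$ and $\langle x,y\rangle=0$ imply $x\in\Lambda$. These are the quasi-relative interior points of Borwein and Lewis [3], with the weak\* topology on $Y$. Adding an element of the cone preserves the property. For such $k$ and $y$, and for any $L$, the choice $\bar x=-k$ satisfies Condition B.3′, and $\bar y=y$ satisfies Conditions A.1′ and A.3′.

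**Lemma 3.2.** *Assume that $\Lambda\cap L=\{0\}$. Let $k\in K$ and $y\in K^\circ$ be quasi-interior, with $p(k,y)=d(k,y)=:\tau$. Assume that any two solutions of $D(k,y)$ differ by an element of $K^\perp$. Then*
$$L_\tau:=\{l+\lambda k\mid l\in L,\ \lambda\in\mathbb R,\ \langle l+\lambda k,y\rangle=\lambda\tau\}$$
*is a closed subspace satisfying* (3), *and $L\cap\ker y\subset L_\tau\subset L+\mathbb Rk$. If $P(k,y)$ has no solution, then $K\cap L_\tau$ is a linear subspace. If it has exactly one, then $K\cap L_\tau$ is a linear subspace or a ray.*

*Proof.* The inclusions are clear, and they imply that $L_\tau$ is closed. Note that $0\le\tau\le\langle k,y\rangle$.

Let $v\in K^\circ\cap L_\tau^\perp$. On $L\times\mathbb R$, the functional $(l,\lambda)\mapsto\langle l+\lambda k,v\rangle$ vanishes on the kernel of $(l,\lambda)\mapsto\langle l+\lambda k,y\rangle-\lambda\tau$. So there is $\rho\in\mathbb R$ with
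$$v-\rho y\in L^\perp,\qquad \langle k,v\rangle=\rho(\langle k,y\rangle-\tau).$$
If $\rho\le0$, then $\langle k,v\rangle=0$, and so $v\in K^\perp$. If $\rho>0$, then $y-v/\rho$ is a solution of $D(k,y)$. Any two vectors $v/\rho$ obtained in this way therefore differ by an element of $K^\perp\cap L_\tau^\perp$. This proves (3) for $L_\tau$, with $v_0=0$ if the case $\rho>0$ does not occur.

Now let $x=l+\lambda k\in K$ with $\langle x,y\rangle=\lambda\tau$. If $\tau=0$, then $x\in\Lambda$, so $K\cap L_\tau=\Lambda\cap L_\tau$. If $\tau>0$, then $\lambda\ge0$. For $\lambda=0$ we get $x\in\Lambda\cap L=\{0\}$, and for $\lambda>0$ the point $x/\lambda$ solves $P(k,y)$. The last two assertions follow. ☐

We choose $k$ and $y$ at random. Let $(k_j)_{j\ge1}$ be norm dense in $K\cap B_X$ and let $(y_j)_{j\ge1}$ be weak\* dense in $K^\circ\cap B_Y$. Let $\mu$ be the product of Lebesgue measures on $\Omega:=(0,1)^{\mathbb N}$, and set
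$$k(\xi):=\sum_j2^{-j}\xi_jk_j,\qquad y(\omega):=\sum_j2^{-j}\omega_jy_j\qquad(\xi,\omega\in\Omega).$$
Both maps are norm continuous, and all their values are quasi-interior. The next lemma adapts the classical derivation of generic uniqueness from differentiability of the value function; see Rockafellar [13, §§25, 35] and Drusvyatskiy and Lewis [7].

**Lemma 3.3.** (a) *For almost every $(\xi,\omega)\in\Omega^2$ the following holds with $k=k(\xi)$ and $y=y(\omega)$. Any two solutions of $D(k,y)$ differ by an element of $K^\perp$, and, if $p(k,y)=d(k,y)$, any two solutions of $P(k,y)$ differ by an element of $\Lambda\cap L$.*

(b) *Let $a\in X$ and $f\in Y$ be such that $d(a+k(\xi),f)$ is finite for all $\xi$. Then, for almost every $\xi$, any two solutions of $D(a+k(\xi),f)$ differ by an element of $K^\perp$.*

*Proof.* A real Borel function on $\Omega$ or $\Omega^2$ that is convex or concave in each scalar variable has all its partial derivatives almost everywhere. Indeed, the two one-sided derivatives in a given variable are Borel functions. When the other variables are fixed, they differ at no more than countably many points. Fubini's theorem applies, and there are only countably many variables.

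(a) Put $\varphi(\xi,\omega):=d(k(\xi),y(\omega))$. This function is convex in $\xi$, concave in $\omega$, and satisfies $0\le\varphi(\xi,\omega)\le\langle k(\xi),y(\omega)\rangle$. It is the supremum over $n$ of
$$\max\{\langle k(\xi),\eta\rangle\mid\eta\in L^\perp\cap nB_Y,\ y(\omega)-\eta\in K^\circ\}.$$
These functions are upper semicontinuous by weak\* compactness, so $\varphi$ is Borel.

Fix $(\xi,\omega)$ at which all partial derivatives exist. If $\eta$ solves $D(k,y)$, then $\varphi(\xi',\omega)\ge\langle k(\xi'),\eta\rangle$ for all $\xi'$, with equality at $\xi$. Hence $2^{-j}\langle k_j,\eta\rangle=\partial\varphi/\partial\xi_j$ for all $j$, which determines $\eta$ modulo $K^\perp$.

If $p(k,y)=d(k,y)$ and $x$ solves $P(k,y)$, then $\varphi(\xi,\omega')\le\langle x,y(\omega')\rangle$ for all $\omega'$, with equality at $\omega$. Hence $2^{-j}\langle x,y_j\rangle=\partial\varphi/\partial\omega_j$ for all $j$. This determines $x$ modulo $(K^\circ)^\perp=\Lambda$, and two feasible points differ by an element of $L$.

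(b) The function $\xi\mapsto d(a+k(\xi),f)$ is convex and lower semicontinuous. The argument given for $\eta$ in (a) applies to it. ☐

The proof of the theorem splits into two cases, which the next lemma prepares.

**Lemma 3.4.** (a) *Assume that*
$$K^\circ+L^\perp+F\ne Y\quad\text{for every finite-dimensional subspace }F\subset Y. \tag{4}$$
*If $L'$ is commensurable with $L$, then the set of $g\in Y\setminus L'^\perp$ such that $K^\circ\cap(L'\cap\ker g)^\perp=K^\circ\cap L'^\perp$ is dense in $Y$.*

(b) *If $K^\circ+L^\perp=Y$, there is $c>0$ such that $\|x\|\le c\operatorname{dist}(x,L)$ for all $x\in K$.*

*Proof.* (a) We have $L'^\perp\subset L^\perp+F$ for some finite-dimensional $F$. So the cone $H:=K^\circ+L'^\perp$ satisfies $H+\mathbb Rv\ne Y$ for every $v$, and therefore has empty interior. It is the union of the weak\* compact sets $(K^\circ\cap nB_Y)+(L'^\perp\cap nB_Y)$. Hence $H\cup(-H)$ is meager, and its complement is dense. For $g$ in this complement, $\eta+tg\in K^\circ$ with $\eta\in L'^\perp$ forces $t=0$. Since $(L'\cap\ker g)^\perp=L'^\perp+\mathbb Rg$, the assertion follows.

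(b) Write $f\in Y$ as $v+\eta$ with $v\in K^\circ$ and $\eta\in L^\perp$. Then $\langle x,f\rangle\ge-\|\eta\|$ on $\{x\in K\mid\operatorname{dist}(x,L)\le1\}$. This set is thus weakly bounded, hence bounded. ☐

The next lemma is needed only when $L$ is not reflexive. It uses two classical results.

- The theorem of James [9]: a nonempty closed bounded convex subset of a Banach space on which every continuous linear functional attains its infimum is weakly compact.
- The measurable selection theorem (see Kechris [10, Theorems 18.1 and 21.10]): the projection onto $\Omega$ of a Borel set $T\subset\Omega\times X$ is $\mu$-measurable and is the domain of a $\mu$-measurable map whose graph lies in $T$.

We need a single functional that fails to attain its infimum on many feasible sets. We therefore apply James' theorem to their integral in the sense of Aumann [2].

**Lemma 3.5.** *Assume that $K^\circ+L^\perp=Y$, that $L$ is regular, and that Condition* C.2 *fails. Then there exist quasi-interior $k\in K$ and $y\in K^\circ$ such that $p(k,y)=d(k,y)$, problem $P(k,y)$ has no solution, and any two solutions of $D(k,y)$ differ by an element of $K^\perp$.*

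*Proof.* By Lemma 3.4(b), $K\cap L=\{0\}$. So Conditions A.1′ and A.3′ hold for every $\bar y$. Since Condition C.2 fails, some $(x_n)\subset K$ converges modulo $L$ to a point $a_0$ and has no weakly convergent subsequence. This sequence is bounded by Lemma 3.4(b). By the Eberlein–Šmulian theorem it has a weak\* cluster point $z\in X^{**}\setminus X$.

Fix a quasi-interior $k_0\in K$ and put $a_1:=a_0+k_0$. Since $a_0\in\operatorname{cl}(K+L)$, Condition B.3′ holds for $\bar x=-a_1$. If $\eta$ is feasible for $D(a_1,f)$, then
$$\langle a_1,\eta\rangle=\lim\langle x_n+k_0,\eta\rangle\le\liminf\langle x_n+k_0,f\rangle\le\langle z+k_0,f\rangle.$$
By regularity, $p(a_1,f)\le\langle z+k_0,f\rangle$ for all $f\in Y$. So $S(a_1)$ is nonempty and, by separation, its weak\* closure in $X^{**}$ contains $z+k_0$. Hence $S(a_1)$ is not weakly compact. Replacing $a_1$ by an element of $S(a_1)$, we may assume that $a_1\in K$.

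The points $a(\xi):=a_1+k(\xi)$ are quasi-interior. The sets $S(a(\xi))$ are uniformly bounded and contain $S(a_1)+k(\xi)$. By regularity, $p(a(\xi),f)=d(a(\xi),f)\in\mathbb R$ for all $\xi$ and $f$. Consider, with Bochner integrals,
$$M:=\operatorname{cl}\Big\{\int_\Omega s\,d\mu\ \Big|\ s\text{ is }\mu\text{-measurable and }s(\xi)\in S(a(\xi))\text{ a.e.}\Big\}.$$
This set is closed, bounded, and convex. It contains $S(a_1)+\int k(\xi)\,d\mu(\xi)$, so it is not weakly compact. By James' theorem, some $f\in Y$ does not attain its infimum on $M$.

The set
$$T:=\{(\xi,x)\mid x\in S(a(\xi)),\ \langle x,f\rangle=d(a(\xi),f)\}$$
is Borel. Its projection $\Omega_0$ consists of those $\xi$ for which $P(a(\xi),f)$ has a solution. If $\mu(\Omega_0)=1$, the integral of a measurable selection of $T$ minimizes $f$ on $M$. Hence $\mu(\Omega_0)<1$. By Lemma 3.3(b) there is $\xi\notin\Omega_0$ such that any two solutions of $D(a(\xi),f)$ differ by an element of $K^\perp$. Put $k:=a(\xi)$.

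Finally, fix $\omega\in\Omega$ and write $f-y(\omega)=v+\eta_0$ with $v\in K^\circ$ and $\eta_0\in L^\perp$. Then $y:=f-\eta_0$ is quasi-interior. Passing from $f$ to $y$ changes the objective on $S(k)$ by the constant $-\langle k,\eta_0\rangle$ and translates the feasible set of $D(k,f)$ by $-\eta_0$. So $(k,y)$ has the required properties. ☐

**Theorem 3.1.** *Let $X$ be a separable Banach space, $K\subset X$ a closed convex cone, and $L\subset X$ a closed subspace.*

(a) *Conditions* A.1′ *and* B.3′ *imply $\alpha=\beta$ for every subspace commensurable with $L$ if and only if Condition* C.1 *holds.*

(b) *Conditions* A.1′ *and* A.3′ *imply $\alpha=\beta$ for every subspace commensurable with $L$ if and only if Condition* C.2 *holds.*

(c) *Conditions* A.1′, A.3′, *and* B.3′ *together imply $\alpha=\beta$ for every subspace commensurable with $L$ if and only if Condition* C.1 *or Condition* C.2 *holds.*

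*If both Conditions* C.1 *and* C.2 *fail and $L$ is reflexive, then there is a closed subspace $L'$ that is not regular and satisfies*
$$\dim L'/(L\cap L')\le1,\qquad \dim L/(L\cap L')\le2. \tag{5}$$

*Proof.* Sufficiency follows from Lemma 2.1(a) and Propositions 2.1 and 2.2. We prove necessity. By Lemma 2.1(a), if Condition C.1 or C.2 fails for $L$, it fails for every commensurable subspace.

(a) Suppose that Condition C.1 fails. Take $L':=L+\mathbb Rk$ with $k\in K$ quasi-interior. Then $K^\circ\cap L'^\perp\subset K^\perp$. So Condition B.3′ holds for $L'$ and every $\bar x$, and $\operatorname{cl}(K+L')$ is a linear subspace. By Lemma 2.1(b), $K+L'$ is not closed, and (2) gives a gap.

For (b) and (c) we may assume that $N:=\Lambda\cap L$ is $\{0\}$. To see this, pass to $X/N$, whose dual is $N^\perp$. The image of $K$ is closed, and $K^\circ$ and $L^\perp$ are unchanged. Conditions C.1 and C.2 in the quotient imply the same conditions in $X$, by taking preimages and, for C.1, using Lemma 2.1(b). Taking the preimage of a subspace and lifting $\bar x$ preserves commensurability, the bounds (5), the values $\alpha$ and $\beta$, and Conditions A.1′, A.3′, and B.3′. Also, $L/N$ is reflexive if $L$ is.

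When (4) fails for some $F$, we put $L^\flat:=L\cap F^\perp$. Then $K^\circ+(L^\flat)^\perp=Y$ and $K\cap L^\flat=\{0\}$.

(b) Suppose that Condition C.2 fails. By (2), it suffices to find a commensurable $L'$ such that $K\cap L'=\{0\}$ and $K+L'$ is not closed.

If (4) holds, put $L'':=L\cap\ker y$ with $y\in K^\circ$ quasi-interior, so that $K\cap L''=\{0\}$. Lemma 3.4(a) and the bipolar theorem give a closed hyperplane $L'$ of $L''$ with $\operatorname{cl}(K+L')=\operatorname{cl}(K+L'')$. A point of $L''\setminus L'$ belongs to this closure. It does not belong to $K+L'$, because $K\cap L''=\{0\}$.

If (4) fails, we may assume that $L^\flat$ is regular, since otherwise we already have a gap under Conditions A.1′ and A.3′. Apply Lemma 3.5 to $L^\flat$. The infimum $\tau$ of $y$ on $K\cap(k+L^\flat)$ is not attained, so there is $l\in L^\flat$ with $\langle l,y\rangle=1$. Put $L':=L^\flat\cap\ker y$ and $a:=k+(\tau-\langle k,y\rangle)l$. A minimizing sequence $(x_n)$ satisfies $x_n-(\langle x_n,y\rangle-\tau)l\in a+L'$, so $a\in\operatorname{cl}(K+L')$. A point of $K\cap(a+L')$ would attain the infimum, so $a\notin K+L'$.

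(c) Suppose that both conditions fail. Assume first that (4) holds. If $L$ is not regular, take $L':=L$. Otherwise $p=d$ at every pair $(k(\xi),y(\omega))$. By Lemmas 3.3(a) and 3.2 we obtain $L_\tau$ satisfying (3) such that $K\cap L_\tau$ is a linear subspace or a ray.

If it is a linear subspace, put $L':=L_\tau$. If it is a ray $\mathbb R_+x$, apply Lemma 3.4(a) to $L_\tau$, choose $g$ with $\langle x,g\rangle\ne0$, and put $L':=L_\tau\cap\ker g$. Then $K\cap L'=\{0\}$. Moreover, $K^\circ\cap L'^\perp=K^\circ\cap L_\tau^\perp$, and so the lineality spaces $K^\perp\cap L'^\perp$ and $K^\perp\cap L_\tau^\perp$ coincide. Thus $L'$ satisfies (3). In both cases Lemma 3.1 shows that $L'$ is not regular, and (5) follows from the inclusions in Lemma 3.2.

Assume now that (4) fails. If $L^\flat$ is not regular, we are done. Otherwise Lemmas 3.5 and 3.2, applied to $L^\flat$, give a commensurable subspace that satisfies (3) and meets $K$ in a linear subspace. By Lemma 3.1 it is not regular.

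This last case cannot occur when $L$ is reflexive. Indeed, by Lemma 3.4(b), a sequence in $K$ converging modulo $L^\flat$ is bounded. It is then the sum of a convergent sequence and a bounded sequence in $L^\flat$, so it has a weakly convergent subsequence. Condition C.2 would therefore hold. This proves the final assertion. ☐

Earlier necessary and sufficient conditions for zero duality gap, such as those of Khanh, Mo, and Tran [12] and Khanh, Khoa, and Mo [11], concern a fixed constraint operator. They are closedness properties of an epigraphical set, related to [16, Proposition 2.1]. Ernst and Théra [8] proved that an interiority condition is necessary in another sense, for exactness of the formula for the conjugate of a sum of convex functions. Borwein and Moors [4] studied the stability of closedness of linear images of cones under small perturbations in Euclidean spaces. In Theorem 3.1 the cone stays fixed and only finitely many directions of the subspace may change.

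These changes cannot be left out of the statement, and neither can separability.

**Example 3.1.** Let $X=\ell_2\times\ell_2$, with its positive cone $K$, and let $L:=\ell_2\times\{0\}$. Under Condition A.1′, both $\alpha$ and $\beta$ equal $\langle\bar x_1,\bar y_1\rangle$ if $\bar x_2\le0$, and both equal $\infty$ otherwise. So $L$ is regular.

Now put $u:=(1/n)$ and consider the commensurable subspace $L':=\{(x,\langle x,u\rangle u)\mid x\in\ell_2\}$, with $\bar y:=((n^{-2}),0)$ and $\bar x:=(0,(n^{-2/3}))$. Conditions A.1′, A.2′, and A.3 hold. So does B.3′, because $K^\circ\cap L'^\perp=\{0\}$. If $(v_1,v_2)\in K^\circ\cap(\bar y+L'^\perp)$, then $v_1+\langle u,v_2\rangle u=(n^{-2})$, which forces $v_2=0$. Hence $\alpha=0$. No multiple of $u$ dominates $(n^{-2/3})$, so $\beta=\infty$. Thus Conditions C.1 and C.2 fail for the regular subspace $L$.

**Example 3.2.** Let $X=\ell_2(\Gamma)\times\ell_2$ with $\Gamma$ uncountable, let $K$ be the positive cone, and let $L:=\ell_2(\Gamma)\times\{0\}$. A subspace commensurable with $L$ contains $(e_\gamma,0)$ for all but countably many $\gamma$, while every $\bar y$ has countable support. So Condition A.3′ never holds, and the implications in Theorem 3.1(b) and (c) are vacuously true. Condition C.2 fails because $K\cap L_0$ is never a linear subspace. Condition C.1 fails because $\operatorname{ri}(K+L)=\varnothing$.

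**4. On reflexive spaces and finite gaps.** In a reflexive space Condition C.2 is the dual of Condition C.1, and the theorem takes a symmetric form.

**Corollary 4.1.** *Let $X$ be separable and reflexive, and let $K$ be closed. The following assertions are equivalent:*

(i) *every subspace commensurable with $L$ is regular;*

(ii) *every closed subspace $L'$ satisfying* (5) *is regular;*

(iii) $\operatorname{ri}(K+L)\ne\varnothing$ *or* $\operatorname{ri}(K^\circ+L^\perp)\neq\varnothing$.

*Proof.* By Lemma 2.1(b) and Proposition 2.1, Condition C.1 is equivalent to $\operatorname{ri}(K+L)\neq\varnothing$. The same results, applied in $Y$, show that $\operatorname{ri}(K^\circ+L^\perp)\neq\varnothing$ if and only if $K^\circ+L_0^\perp$ is a closed linear subspace for some closed $L_0\subset L$ of finite codimension. By Theorem 3.1 it remains to identify this property with Condition C.2.

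If it holds, then $N_0=K\cap L_0=(K^\circ+L_0^\perp)^\circ$ is a linear subspace and $K^\circ+L_0^\perp=N_0^\perp$. Lemma 3.4(b), applied in the reflexive space $X/N_0$, gives Condition C.2.

Conversely, Condition C.2 gives $c>0$ with $\operatorname{dist}(x,N_0)\le c\operatorname{dist}(x,L_0)$ on $K$. Otherwise some sequence in $K$ would tend to $0$ modulo $L_0$ and to infinity in norm modulo $N_0$. For $f\in N_0^\perp$, the sublinear function
$$q(x):=\inf_{k\in K}\big(\langle k,f\rangle+c\|f\|\operatorname{dist}(x-k,L_0)\big)$$
then satisfies $|q(x)|\le c\|f\|\operatorname{dist}(x,L_0)$. By the Hahn–Banach theorem it has a linear minorant $\eta$. We have $\eta\in L_0^\perp$ and $f-\eta\in K^\circ$. Hence $K^\circ+L_0^\perp=N_0^\perp$. ☐

For the positive cone of a separable space $L^r$ with $1<r<\infty$, the first alternative in (iii) says that every claim can be superhedged once a single suitable asset is added to $L$. The second says the same of $L^\perp$ in the dual space. If neither holds, there is a market satisfying (5) in which, despite Conditions A.1′, A.3′, and B.3′, the upper hedging price of some claim exceeds the supremum of its values under the positive pricing functionals.

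The gap given by Lemma 3.1 is infinite, and Condition A.2′ may fail there. For pointed cones, two additional scalar inequalities give a finite gap under all the conditions listed in [16, Proposition 2.3], apart from finite dimensionality.

**Corollary 4.2.** *Let $X$ be separable, let $K$ be closed with $K\cap(-K)=\{0\}$, and order $X\times\mathbb R^2$ by $K\times\mathbb R_+^2$. Conditions* C.1 *and* C.2 *both fail for $(K,L)$ if and only if there exist a subspace of $X\times\mathbb R^2$ commensurable with $L\times\{0\}$ and data satisfying Conditions* A.1′, A.2′, A.3, *and* B.3′ *for which $-\infty<\alpha<\beta<\infty$.*

*Proof.* Conditions C.1 and C.2 pass to the product, with $L_1\times\mathbb R^2$ and $L_0\times\{0\}$, respectively. So if either holds, the results of §2 exclude such data.

If both fail, Theorem 3.1(c) gives a commensurable $L'$ and data $\bar x$ and $\bar y\in K^\circ$ satisfying Conditions A.1′, A.3′, and B.3′, with values $-\infty<\alpha'<\beta'$. Fix $\gamma\in(\alpha',\beta')$, so that $\sigma:=\gamma-\langle\bar x,\bar y\rangle>0$. Put
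$$\tilde L:=\{(l+t\bar x,t,r)\mid l\in L',\ t,r\in\mathbb R\},\qquad\tilde x:=(\bar x,0,0),\qquad\tilde y:=(\bar y,\sigma,1).$$

Condition A.1′ holds because $\tilde y$ is positive, and A.2′ holds because $(0,0,1)\in\tilde L$. A positive element of $\tilde L$ annihilated by $\tilde y$ has $t=r=0$ and $l\in K\cap(-K)$, which gives A.3. A positive $(v,s,s')\in\tilde L^\perp$ with $\langle\bar x,v\rangle=0$ has $s=s'=0$ and $v\in-K^\circ$, which gives B.3′.

The feasible points of the new maximization problem are $(y,\gamma-\langle\bar x,y\rangle,1)$ with $y\in K^\circ\cap(\bar y+L'^\perp)$. Hence $\alpha=\alpha'$.

The new minimization problem has objective $\langle l,\bar y\rangle+\gamma t+r$ and constraints $l-(1-t)\bar x\in K$ and $t,r\ge0$. For $t<1$ the constraints give $\langle l,\bar y\rangle\ge(1-t)\beta'$. For $t\ge1$ they give $\langle l,\bar y\rangle\ge(1-t)\langle\bar x,\bar y\rangle$. In both cases $\langle l,\bar y\rangle\ge(1-t)\gamma$, so the objective is at least $\gamma$. This value is attained at $l=0$, $t=1$, $r=0$. Hence $\beta=\gamma$. ☐

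Reflexivity cannot be omitted from Corollary 4.1. Let $X=\ell_1\times\ell_1$, with its positive cone $K$, and let $L=\ell_1\times\{0\}$. Then $K^\circ+L^\perp=\ell_\infty^+\times\ell_\infty$ has interior points. However, $\operatorname{ri}(K+L)=\varnothing$, so Condition C.1 fails. Condition C.2 also fails: the sequence $((e_n,0))$ has a subsequence converging modulo any given closed $L_0$ of finite codimension in $L$, but it has no weakly convergent subsequence. By Theorem 3.1(c), some subspace commensurable with $L$ is not regular.

**References**

[1] Attouch, H., H. Brezis. 1986. Duality for the sum of convex functions in general Banach spaces. *Aspects of Mathematics and Its Applications*. North-Holland, Amsterdam, 125–133.

[2] Aumann, R. J. 1965. Integrals of set-valued functions. *J. Math. Anal. Appl.* **12** 1–12.

[3] Borwein, J. M., A. S. Lewis. 1992. Partially finite convex programming. I. Quasi relative interiors and duality theory. *Math. Programming* **57** 15–48.

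[4] Borwein, J. M., W. B. Moors. 2009. Stability of closedness of convex cones under linear mappings. *J. Convex Anal.* **16**(3) 699–705.

[5] Clark, S. A. 2003. An infinite-dimensional LP duality theorem. *Math. Oper. Res.* **28**(2) 233–245.

[6] Dieudonné, J. 1966. Sur la séparation des ensembles convexes. *Math. Ann.* **163** 1–3.

[7] Drusvyatskiy, D., A. S. Lewis. 2010. Generic nondegeneracy in convex optimization. arXiv:1005.1082.

[8] Ernst, E., M. Théra. 2009. On the necessity of the Moreau–Rockafellar–Robinson qualification condition in Banach spaces. *Math. Programming* **117** 149–161.

[9] James, R. C. 1964. Weakly compact sets. *Trans. Amer. Math. Soc.* **113** 129–140.

[10] Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer-Verlag, New York.

[11] Khanh, P. D., V. V. H. Khoa, T. H. Mo. 2026. Algebraic Farkas lemma and strong duality for perturbed conic linear programming. arXiv:2601.10390.

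[12] Khanh, P. D., T. H. Mo, T. T. T. Tran. 2019. Necessary and sufficient conditions for qualitative properties of infinite dimensional linear programming problems. *Numer. Funct. Anal. Optim.* **40** 924–943.

[13] Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.

[14] Shapiro, A. 2001. On duality theory of conic linear problems. *Semi-Infinite Programming (Alicante 1999)*. Kluwer, Dordrecht, 135–165.

[15] Zălinescu, C. 2002. *Convex Analysis in General Vector Spaces*. World Scientific, River Edge, NJ.

[16] Zălinescu, C. 2008. On zero duality gap and the Farkas lemma for conic programming. *Math. Oper. Res.* **33**(4) 991–1001.

[17] Zălinescu, C. 2022. On the duality gap and Gale's example in conic linear programming. arXiv:2205.12631.
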